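\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Non-isotropic kernels on compact subsets of two-point homogeneous manifolds: The limits of the asymptotic approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
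Guella and J\"ager showed that a kernel with a nonnegative eigenfunction expansion remains strictly positive definite when an asymptotically negligible part of the eigenspaces is omitted. We determine the compact sets on which such conditions guarantee the stronger property of universality. For arbitrary eigenbases of a compact two-point homogeneous manifold of dimension at least two, these are exactly the countable ones. For the standard spherical harmonics on $\Sp^{d-1}$ and $1\le j\le d-2$, consider the kernels that omit $o(k^{d-j-1})$ harmonics of degree $k$, along a set of degrees of upper density one. All of them are universal on a compact set if and only if it contains no orbit of $SO(j+1)$, fixed points included. Examples show that neither the bound nor the density can be relaxed.
\end{abstract}

\section{Introduction}

For isotropic kernels on spheres and projective spaces, strict positive definiteness is characterized by the set of degrees present in the expansion \cite{CMS,BM}. Less is known when single eigenfunctions are left out of the eigenspaces \cite{BJ,GJ,GJ2}. Guella and J\"ager \cite{GJ} gave two sufficient conditions. The first applies to any orthonormal eigenbasis and asks that the omitted part of the addition formula be asymptotically negligible. The second concerns the standard harmonics on $\Sp^{d-1}$ and depends on a parameter $j$. It allows $o(k^{(d-j-1)/2})$ omissions in degree $k$, along infinitely many even and infinitely many odd degrees, provided the harmonics invariant under $SO(j+1)$ are kept.

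Strict positive definiteness is a statement about finite sets. To approximate functions on a region $X$, one needs the kernel to be universal on $X$ \cite{MXZ}. If $X$ is the whole manifold, no eigenfunction can be omitted; see \cite{SDSM} for invariant kernels on symmetric spaces. We ask how far the results of \cite{GJ} extend between these two extremes, and obtain the following answers.

\begin{itemize}
\item For arbitrary eigenbases, in dimension at least two, the first condition guarantees universality on every countable compact set and on no other compact set. On each uncountable one there is a counterexample with at most one omission per degree (Theorem~\ref{thm:countable}).

\item For the standard harmonics and $1\le j\le d-2$, we allow $o(k^{d-j-1})$ omissions along a set of degrees of upper density one. The compact sets on which all these kernels are universal are exactly those containing no orbit of $SO(j+1)$ (Theorem~\ref{thm:main}). On $\Sp^2$, for instance, an arbitrary choice of $o(k)$ harmonics of each degree $k$ is dispensable on $X$ if and only if $X$ contains neither a pole nor a full circle of latitude.

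\item The little $o$ cannot be replaced by a small constant, and density one cannot be replaced by a density close to one (Proposition~\ref{prop:sharp}).
\end{itemize}

Our exponent is twice that of \cite{GJ}. Our assumption on the degrees is stronger than theirs, which by the last item is unavoidable for universality. The positive results come from an exponential approximation estimate (Theorem~\ref{thm:approx}) and a gap theorem: if the nonzero coefficients of a measure are as sparse as the omissions above, then every connected component of its support contains an orbit (Theorem~\ref{thm:gap}).

The model for this is the Fabry--P\'olya theorem, by which a nonzero measure on the circle with spectrum of density zero has full support \cite{Lev}. Gap and uniqueness theorems for exponential series in several variables are given in \cite{BS,Vol}. On manifolds, Iosevich, Mayeli and Wyman prove uncertainty principles for functions concentrated on finitely many joint eigenfunctions \cite{IMW}, and uniqueness theorems for thinly supported measures under summability conditions \cite{IMW2}. We know of no earlier result that relates the number of harmonics in each degree to the orbits contained in the support. The idea of removing frequencies by a differential operator, which does not enlarge supports, belongs to the Ehrenpreis--Kawai approach to gap theorems; see \cite{BS}. Other borrowed ideas are credited where they are used.

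Section 2 reduces universality to a property of the index set. Section 3 treats arbitrary eigenbases, Section 4 the standard harmonics on the sphere, and Section 5 contains the examples showing sharpness.

\subsection{Definitions and notation}

Let $\M$ be a compact connected two-point homogeneous manifold of dimension at least two, scaled to have diameter $\pi$. The $L^2$ norm $\|\cdot\|_2$ refers to the invariant probability measure $\sigma$, and $\|f\|_X=\sup_X|f|$. Measures are finite complex Borel measures, and $\mu$ \emph{annihilates} $f$ if $\int f\,d\mu=0$.

Let $H_0,H_1,\ldots$ be the eigenspaces of the Laplace--Beltrami operator in their natural order, and let $f_{1,k},\ldots,f_{m_k,k}$ be an orthonormal basis of $H_k$. By the addition formula \cite{Gine},
\[
p_k(\xi,\zeta):=\frac1{m_k}\sum_{i=1}^{m_k}f_{i,k}(\xi)\overline{f_{i,k}(\zeta)}
=\frac{P_k^{(a,b)}(\cos\dist(\xi,\zeta))}{P_k^{(a,b)}(1)}.
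\]
The Jacobi parameters satisfy $a\ge0$ and $-1/2\le b\le a$, with $b=a$ only for spheres. On a sphere $p_k(-\xi,\xi)=(-1)^k$, and we put $\rho(\xi,\zeta)=\min\{\dist(\xi,\zeta),\dist(-\xi,\zeta)\}$. On the other manifolds we put $\rho=\dist$. The bounds for Jacobi polynomials in \cite[Theorem 7.32.2]{Sz} give
\begin{equation}\label{eq:decay}
\lim_{k\to\infty}\sup\{|p_k(\xi,\zeta)|:\rho(\xi,\zeta)\ge s\}=0\qquad\text{for every }s>0.
\end{equation}

We consider continuous kernels
\begin{equation}\label{eq:kernel}
K(\xi,\zeta)=\sum_{k=0}^\infty\sum_{i=1}^{m_k}d_{i,k}f_{i,k}(\xi)\overline{f_{i,k}(\zeta)},\qquad d_{i,k}\ge0.
\end{equation}
The series converges uniformly by Mercer's theorem. As in \cite{GJ}, we write $\F=\{(i,k):d_{i,k}>0\}$ and $A_k=\{i:(i,k)\in\F\}$, and $A_k^c$ is the set of omitted indices of degree $k$.

\begin{definition}
The kernel $K$ is \emph{universal on} a compact set $X\subset\M$ if the functions $K(\cdot,\zeta)$, $\zeta\in X$, span a dense subspace of $C(X)$.
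\end{definition}

Thus $K$ is strictly positive definite if and only if it is universal on every finite set.

\section{Characterizing universality}

The following analogue of \cite[Theorem 2.1]{GJ} is standard; see \cite{MXZ}.

\begin{lemma}\label{lem:char}
For a kernel \eqref{eq:kernel} and a compact set $X\subset\M$, the following are equivalent.
\begin{enumerate}
\item $K$ is universal on $X$.
\item $\iint K(\xi,\zeta)\,d\mu(\xi)\,d\overline\mu(\zeta)>0$ for every nonzero measure $\mu$ on $X$.
\item No nonzero measure on $X$ annihilates all $f_{i,k}$ with $(i,k)\in\F$.
\end{enumerate}
\end{lemma}

\begin{proof}
The double integral equals $\sum d_{i,k}|\int f_{i,k}\,d\mu|^2$, so (2) and (3) are equivalent. By the Hahn--Banach theorem, (1) fails exactly when a nonzero measure on $X$ annihilates $K(\cdot,\zeta)$ for all $\zeta\in X$. Such a measure violates (2). Conversely, a measure violating (3) annihilates every $K(\cdot,\zeta)$.
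\end{proof}

We may therefore say that $\F$ \emph{induces universality} on $X$. A measure that annihilates all $f_{i,k}$ with $(i,k)\in\F$ will be said to annihilate $\F$.

\section{The limits of the asymptotic approach}

We say that $\F$ satisfies the \emph{asymptotic condition} if
\begin{equation}\label{eq:GJ}
\lim_{k\in N}\frac1{m_k}\sum_{i\in A_k^c}f_{i,k}(\xi)\overline{f_{i,k}(\zeta)}=0,\qquad\xi,\zeta\in\M,
\end{equation}
for some infinite set $N\subset\Z_+$. When $\M$ is a sphere, $N$ must contain infinitely many even and infinitely many odd integers. This is the hypothesis of \cite[Theorem 3.2]{GJ}.

\begin{theorem}\label{thm:countable}
Let $X\subset\M$ be compact.
\begin{enumerate}
\item If $X$ is at most countable, then for every eigenbasis each $\F$ satisfying the asymptotic condition induces universality on $X$.
\item If $X$ is uncountable, there are an orthonormal eigenbasis and a set $\F$ that does not induce universality on $X$, although $|A_k^c|\le1$ for all $k$ and \eqref{eq:GJ} holds uniformly in $\xi,\zeta$ with $N=\{1,2,\ldots\}$.
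\end{enumerate}
\end{theorem}

\begin{proof}
(1) We combine the argument of \cite{GJ} with dominated convergence, as in Wiener's lemma on atoms. Let $\mu$ annihilate $\F$, and put
\[
r_k(\xi,\zeta)=m_k^{-1}\sum_{i\in A_k}f_{i,k}(\xi)\overline{f_{i,k}(\zeta)}.
\]
Then $\int r_k(\xi,\zeta)\,d\mu(\xi)=0$, and $|r_k|\le1$ by the Cauchy--Schwarz inequality. Also $r_k-p_k\to0$ pointwise along $N$. If $\M$ is not a sphere, \eqref{eq:decay} gives $\mu(\{\zeta\})=0$. On a sphere the even and odd degrees give $\mu(\{\zeta\})\pm\mu(\{-\zeta\})=0$. So $\mu$ has no atoms, and it vanishes if it is carried by a countable set.

(2) By the Cantor--Bendixson theorem, $X$ contains a nonempty perfect set $X'$ of diameter at most $\pi/2$. On $X'$ we have $\rho=\dist$. The functions $v_k(\xi)=m_k^{1/2}p_k(\cdot,\xi)$ are unit vectors in $H_k$, and
\begin{equation}\label{eq:repr}
\langle v_k(\xi),v_k(\zeta)\rangle=p_k(\xi,\zeta),\qquad f(\zeta)=m_k^{1/2}\langle f,v_k(\zeta)\rangle\quad(f\in H_k).
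\end{equation}

Put $\eps_n=\frac1{100}(5/9)^n$. We construct probability measures $\mu_n$ with $2^n$ atoms in $X'$, starting from a measure $\mu_1$ with two atoms of weights $2/3$ and $1/3$. Set $k_0=0$ and $t_0=1$. Given $\mu_n$, let $4s_n$ be the least distance between its atoms. By \eqref{eq:decay}, choose $k_n>k_{n-1}$ such that
\[
|p_k(\xi,\zeta)|\le\eps_n\qquad\text{if }k\ge k_n\text{ and }\rho(\xi,\zeta)\ge s_n.
\]
Then choose $0<t_n\le\min\{s_n,t_{n-1}/2\}$ such that
\[
\|v_k(\xi)-v_k(\zeta)\|_2\le\eps_n\qquad\text{if }k\le k_n\text{ and }\dist(\xi,\zeta)\le2t_n.
\]
To obtain $\mu_{n+1}$, replace each atom $w\delta_\xi$ of $\mu_n$ by a pair $w(\frac23\delta_\xi+\frac13\delta_{\xi^*})$, where $\xi^*\in X'$ and $0<\dist(\xi,\xi^*)\le t_n$. The measures converge weakly to a probability measure $\mu$ on $X'$, which arises from $\mu_n$ by moving mass over distances at most $2t_n$.

Let $F_k=\int v_k(\xi)\,d\mu(\xi)$. For $n\ge1$ and $k_n\le k<k_{n+1}$, the vector $G=\int v_k(\xi)\,d\mu_{n+1}(\xi)$ satisfies $\|F_k-G\|_2\le\eps_{n+1}\le\eps_n$. The weights $w$ of the pairs satisfy $\max w=(2/3)^n$ and $\sum w^2=(5/9)^n$. Points in different pairs are at least $2s_n$ apart, and $\|\frac23v_k(\xi)+\frac13v_k(\xi^*)\|_2\ge\frac13$. Hence
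\[
\|G\|_2^2\ge\tfrac19(5/9)^n-\eps_n\ge\tfrac1{10}(5/9)^n,\qquad\text{so}\qquad\|F_k\|_2\ge\tfrac14(5/9)^{n/2}.
\]
For each $\zeta\in\M$, at most one pair contains a point $\xi$ with $\rho(\xi,\zeta)<s_n$. Therefore
\[
|\langle F_k,v_k(\zeta)\rangle|\le(2/3)^n+2\eps_n\le2(2/3)^n,
\]
and \eqref{eq:repr} yields
\begin{equation}\label{eq:flat}
\frac{\|F_k\|_\infty^2}{m_k\|F_k\|_2^2}\le64\,(4/5)^n,\qquad k_n\le k<k_{n+1}.
\end{equation}

Whenever $F_k\ne0$, extend $F_k/\|F_k\|_2$ to an orthonormal basis of $H_k$ and omit this one function. If $F_k=0$, take any basis and omit nothing. By \eqref{eq:flat}, the limit \eqref{eq:GJ} holds uniformly. By \eqref{eq:repr}, $\int f\,d\mu=m_k^{1/2}\langle f,F_k\rangle$ for $f\in H_k$, so $\mu$ annihilates $\F$.
\end{proof}

\section{Universality on subsets of the sphere}

To get beyond countable sets we must use the structure of the basis. From now on $\M=\Sp^{d-1}$ with the standard harmonics \cite[Section 1.5]{DX}. The circle, $d=2$, is admitted only as the start of an induction.

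The indices are the vectors $\alpha\in\Z^{d-1}$ with $|\alpha_1|\le\alpha_2\le\cdots\le\alpha_{d-1}$, and $\deg\alpha=|\alpha_{d-1}|$. We regard $\F$, $A_k$ and $A_k^c$ as sets of such indices. On the circle, $Y_\alpha(\cos\theta,\sin\theta)=e^{\ii\alpha_1\theta}$. For $d\ge3$, write $\xi=(x,\sqrt{1-x^2}\,\xi')$ with $\xi'\in\Sp^{d-2}$, and $\alpha=(\alpha',k)$. Then
\[
Y_\alpha(\xi)=c_\alpha(1-x^2)^{b/2}C_{k-b}^{b+(d-2)/2}(x)\,Y_{\alpha'}(\xi'),\qquad b=\deg\alpha',
\]
where $C_n^\lambda$ is the Gegenbauer polynomial and $c_\alpha>0$ makes $\|Y_\alpha\|_2=1$. In particular,
\begin{equation}\label{eq:column}
\spn\{Y_{(\alpha',k)}:b\le k\le R\}=\{(1-x^2)^{b/2}p(x)Y_{\alpha'}(\xi'):\deg p\le R-b\}.
\end{equation}
We call the span of all $Y_{(\alpha',k)}$, $k\ge b$, the \emph{column} of $\alpha'$.

For $1\le j\le d-1$, let $SO(j+1)$ act on the last $j+1$ coordinates. Its orbits
\[
\{(y,\sqrt{1-|y|^2}\,\omega):\omega\in\Sp^j\},\qquad y\in\R^{d-j-1},\ |y|\le1,
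\]
will be called \emph{$j$-parallels}. Those with $|y|=1$ are single points. We call them \emph{degenerate} and denote their union by $Z_j$. Unless stated otherwise, they count as $j$-parallels. The recursion gives
\begin{equation}\label{eq:restrict}
Y_\alpha(y,\sqrt{1-|y|^2}\,\omega)=\Phi_\alpha(y)\,Y_{(\alpha_1,\ldots,\alpha_j)}(\omega)
\end{equation}
for some function $\Phi_\alpha$, and $Y_\alpha$ vanishes on $Z_j$ if $\alpha_j\ne0$. If a nonempty compact set $X$ contains no $j$-parallel, then neither does some closed neighbourhood of $X$. Indeed, the maximum of $\dist(\cdot,X)$ over a parallel is a positive continuous function of $y$.

Let $\Pi_R=H_0\oplus\cdots\oplus H_R$ be the space of polynomials of degree at most $R$ on the sphere. For $f=\sum a_\alpha Y_\alpha\in\Pi_R$, the addition formula and $\dim\Pi_R\le(R+1)^d$ give
\begin{equation}\label{eq:norms}
\|f\|_\infty\le(R+1)^{d/2}\|f\|_2,\qquad\sum|a_\alpha|\le(R+1)^{d/2}\|f\|_2.
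\end{equation}
For every nonempty open set $U\subset\Sp^{d-1}$ there is $C_U\ge1$ such that
\begin{equation}\label{eq:remez}
\|f\|_\infty\le C_U^{\,n}\|f\|_{L^2(U)},\qquad f\in\Pi_n,\ n\ge1.
\end{equation}
To see this, note that $|f|^2\le2\|f\|_{L^2(U)}^2/\sigma(U)$ on a set of measure at least $\sigma(U)/2$. By integration in polar coordinates, every point lies on a great circle that meets this set in length at least $c_U>0$. On that circle, apply the Remez inequality $\|T\|_\infty\le(C/|I|)^{2n}\sup_I|T|$, valid for trigonometric polynomials of degree at most $n$ and measurable sets $I$ \cite{Naz}.

The rotation fields $L_{st}=\xi_s\partial_t-\xi_t\partial_s$ preserve each $\Pi_n$. The operator $\Lambda=-\sum_{s<t}L_{st}^2$ acts on $H_k$ as multiplication by $\lambda_k=k(k+d-2)$.

Below, $R$ is an integer. In the phrase ``for all large $R$'', the threshold depends neither on the omitted indices nor on the harmonic being approximated.

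Our first lemma removes a small proportion of the degrees. Its first step is the duality by which low frequencies are controlled from an open set in the method of Lebeau and Robbiano \cite{LR}.

\begin{lemma}\label{lem:degrees}
Let $d\ge2$, let $X\subset\Sp^{d-1}$ be compact, and let $\zeta\in\Sp^{d-1}\setminus X$. There is $\eta\in(0,1)$ such that the following holds for all large $R$. If $B\subset\Z_+$ has at most $\eta R$ elements, $k\le\eta R$, and $Y\in H_k$ has $\|Y\|_2=1$, then some $g\in\Pi_R$ is orthogonal to $H_b$ for all $b\in B$ and satisfies
\[
\|g\|_\infty\le e^{R/2},\qquad\|Y-g\|_X\le e^{-\eta R}.
\]
If $d\ge3$, $\zeta=(1,0,\ldots,0)$ and $Y=Y_{(\alpha',k)}$, then $g$ can be taken in the column of $\alpha'$.
\end{lemma}

\begin{proof}
Put $w(\xi)=(1+\langle\xi,\zeta\rangle)/2\in[0,1]$. Choose $\gamma\in(0,1/2]$ with $w\le e^{-8\gamma}$ on $X$, and let $U=\{w>e^{-\gamma}\}$. Set
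\[
M=\lfloor R/2\rfloor,\qquad n=\lceil\eta R\rceil,\qquad Q=(R+1)^{d/2}\big(d\,\eta^{-2}C_U^8\big)^n.
\]
We fix $\eta\le\min\{1/10,\gamma/2\}$ so small that $Q\le e^{\gamma R/4}$ for all large $R$. For large $R$ we also have $2n\le M/2$.

Let $P$ be the orthogonal projection onto $\Pi_{2n}$. By \eqref{eq:remez},
\[
\langle P(w^Mq),q\rangle=\int w^M|q|^2\,d\sigma\ge e^{-\gamma M}C_U^{-4n}\|q\|_2^2,\qquad q\in\Pi_{2n}.
\]
Hence there is a unique $q\in\Pi_{2n}$ with $P(w^Mq)=Y$, and $\|q\|_2\le e^{\gamma M}C_U^{4n}$. Define
\[
h=\prod_{b\in B,\ 2n<b\le R}\frac{\lambda_b-\Lambda}{\lambda_b-\lambda_k}\,(w^Mq)\in\Pi_R,\qquad g=Y-h.
\]
Then $Ph=Y$, and $h\perp H_b$ for every $b\in B$ with $b>2n$. Thus $g\perp H_b$ for all $b\in B$.

The product has at most $n$ factors. In each of them $\lambda_b-\lambda_k\ge(b-k)^2\ge n^2$, while the numerator has $L^2$ operator norm at most $dR^2$ on $\Pi_R$. With \eqref{eq:norms} we obtain
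\[
\|h\|_\infty\le Q\,C_U^{-4n}e^{\gamma M}\le e^{3R/8},
\]
which gives the bound for $\|g\|_\infty$.

By the product rule, $\Lambda$ maps $w^s\Pi_m$ into $w^{s-2}\Pi_{m+2}$ for $s\ge2$. So $h=w^{M-2n}p$ with $p\in\Pi_{4n}$. On $U$ we have $|p|\le e^{\gamma M}\|h\|_\infty$, and \eqref{eq:remez} gives $\|p\|_\infty\le Qe^{2\gamma M}$. Since $w^{M-2n}\le e^{-4\gamma M}$ on $X$,
\[
\|Y-g\|_X=\|h\|_X\le Qe^{-2\gamma M}\le e^{-\gamma R/2}\le e^{-\eta R}.
\]

In the last assertion $w=(1+x)/2$. By \eqref{eq:column}, multiplication by $w$ preserves the column of $\alpha'$, as do $P$ and $\Lambda$. The injective map $q\mapsto P(w^Mq)$ is therefore a bijection of the intersection of this column with $\Pi_{2n}$. Hence $q$, $h$ and $g$ lie in the column.
\end{proof}

For a set $B$ of degrees and a set $S$ of indices, put
\[
V_R(B,S)=\spn\{Y_\beta:\deg\beta\le R,\ \deg\beta\notin B,\ \beta\notin S\}.
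\]

\begin{theorem}\label{thm:approx}
Let $1\le j\le d-1$, and let $X\subset\Sp^{d-1}$ be a compact set containing no $j$-parallel. There is $\eps\in(0,1)$ such that the following holds for all large $R$. If
\[
|B|\le\eps R,\qquad|S|\le\eps R^{d-j},\qquad\deg\alpha\le\eps R,
\]
then some $g\in V_R(B,S)$ satisfies $\|g\|_\infty\le e^R$ and $\|Y_\alpha-g\|_X\le e^{-\eps R}$.
\end{theorem}

\begin{proof}
We fix $j$ and use induction on $d\ge j+1$. For empty $X$ take $g=0$. If $d=j+1$, the hypothesis says that $X\ne\Sp^{d-1}$. We then apply Lemma~\ref{lem:degrees} to $B\cup\{\deg\beta:\beta\in S\}$ and take $\eps=\eta/2$.

Let $d\ge j+2$. We first approximate $Y_\alpha$ using only columns in which few indices are omitted, and then apply Lemma~\ref{lem:degrees} in each of these columns. The symbol $\lesssim$ denotes an inequality up to a factor $CR^C$, with $C$ depending only on $d$.

\emph{Step 1: slices.} The points $(\pm1,0,\ldots,0)$ are degenerate parallels, so $X\subset\{|x|\le a\}$ for some $a\in(0,1)$. Let $\eta$ be given by Lemma~\ref{lem:degrees} for $\zeta=(1,0,\ldots,0)$. For sufficiently small $r>0$, none of the compact sets
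\[
X(t)=\{\xi'\in\Sp^{d-2}:(x,\sqrt{1-x^2}\,\xi')\in X\text{ for some }x\text{ with }|x-t|\le r\},\quad|t|\le1,
\]
contains a $j$-parallel of $\Sp^{d-2}$. Otherwise the maps $\xi'\mapsto(t,\sqrt{1-t^2}\,\xi')$ would produce $j$-parallels in every neighbourhood of $X$. Fix such an $r$. Partition $[-1,1]$ into finitely many intervals $J_i$ of length at most $r/2$, and choose $t_i\in J_i$. Let $\eps'\in(0,1)$ be a constant for which the induction hypothesis holds for all the sets $X(t_i)$.

Put $M=\lfloor\eta R/4\rfloor$ and $L=\lfloor\delta R\rfloor$. We fix $\delta\in(0,\eta/12]$ so small that, for some $c>0$ and all large $R$,
\begin{equation}\label{eq:errors}
e^La^{M/2}(1-a)^{-L/2}+e^{L-Mr^2/8}+e^{-\eps'L}+e^{L-\eta R}\le e^{-cR}.
\end{equation}
Then we fix $\eps\le\min\{\eta,c\}/2$ so small that, for all large $R$,
\[
\eps R\le\eps'L,\qquad(2\eps/\eta)R^{d-1-j}\le\eps'L^{d-1-j}.
\]

Let $S'$ be the set of indices $\beta'$ on $\Sp^{d-2}$ for which more than $\eta R/2$ elements of $S$ have the form $(\beta',k)$. Then $|S'|\le\eps'L^{d-1-j}$. Write $Y_\alpha(\xi)=\phi(x)Y_{\alpha'}(\xi')$. We have $\deg\alpha'\le\eps'L$, and $|\phi|\lesssim1$ by \eqref{eq:norms}. The induction hypothesis, with $L$ in place of $R$, gives functions
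\[
g_i=\sum_{\deg\beta'\le L,\ \beta'\notin S'}a_{i,\beta'}Y_{\beta'},\qquad\|g_i\|_\infty\le e^L,\qquad\|Y_{\alpha'}-g_i\|_{X(t_i)}\le e^{-\eps'L}.
\]
By \eqref{eq:norms}, $\sum_{\beta'}|a_{i,\beta'}|\,\|Y_{\beta'}\|_\infty\lesssim e^L$.

\emph{Step 2: joining the slices.} Let $\chi_i(x)$ be the probability that the average of $M$ independent $\pm1$-valued variables with mean $x$ lies in $J_i$. These Bernstein polynomials have degree at most $M$, are nonnegative on $[-1,1]$, and sum to one. By Hoeffding's inequality \cite{Hoe}, those with $\dist(x,J_i)>r/2$ sum to at most $2e^{-Mr^2/8}$. For the other $i$, a point $\xi\in X$ has $\xi'\in X(t_i)$. Therefore
\begin{equation}\label{eq:glue}
\Big|Y_\alpha(\xi)-\sum_i\chi_i(x)\phi(x)g_i(\xi')\Big|\lesssim e^{-\eps'L}+e^{L-Mr^2/8},\qquad\xi\in X.
\end{equation}

To turn this sum into a polynomial on the sphere, let $T_b$ be the Taylor polynomial of order $M$ of $(1-x^2)^{-b/2}$ at $0$, and put $u_b(x)=(1-x^2)^{b/2}T_b(x)$. The Taylor series is even and has nonnegative coefficients, so $0\le u_b\le1$ on $[-1,1]$. Comparing its tail with its value at $\sqrt a$ gives
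\begin{equation}\label{eq:taylor}
0\le1-u_b(x)\le a^{M/2}(1-a)^{-b/2},\qquad|x|\le a.
\end{equation}
Define
\[
f(\xi)=\sum_i\chi_i(x)\,\phi(x)u_{\deg\alpha'}(x)\sum_{\beta'}a_{i,\beta'}\,u_{\deg\beta'}(x)Y_{\beta'}(\xi').
\]
Here $\phi\,u_{\deg\alpha'}$ is a polynomial in $x$ of degree at most $2L+M$. By \eqref{eq:column}, we can write $f=\sum a_\beta Y_\beta$, where all indices $\beta=(\beta',k)$ satisfy
\[
\beta'\notin S',\qquad k\le3M+3L\le\eta R.
\]
Moreover $\|f\|_\infty\lesssim e^L$, and hence $\sum|a_\beta|\lesssim e^L$. From \eqref{eq:errors}, \eqref{eq:glue} and \eqref{eq:taylor} we get $\|Y_\alpha-f\|_X\lesssim e^{-cR}$.

\emph{Step 3: the remaining columns.} For $\beta'\notin S'$, the set $B\cup\{k:(\beta',k)\in S\}$ has at most $\eta R$ elements. For each $\beta$ occurring in $f$, apply Lemma~\ref{lem:degrees} to $Y_\beta$ and this set. The resulting function $g_\beta$ lies in the column of $\beta'$, and hence in $V_R(B,S)$. Then $g=\sum a_\beta g_\beta$ satisfies
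\[
\|g\|_\infty\lesssim e^{L+R/2},\qquad\|f-g\|_X\lesssim e^{L-\eta R}\le e^{-cR}.
\]
Since $L\le R/12$ and $\eps\le c/2$, both required bounds hold for all large $R$.
\end{proof}

On $X$, the omissions thus cost only a constant factor in the degree and an exponentially small error.

\begin{corollary}
With $X$, $\eps$, $B$ and $S$ as in Theorem~\ref{thm:approx}, for all large $R$ and all $f\in C(\Sp^{d-1})$,
\[
\inf_{g\in V_R(B,S)}\|f-g\|_X\le\inf_{p\in\Pi_{\lfloor\eps R\rfloor}}\|f-p\|_\infty+e^{-\eps R/2}\|f\|_\infty.
\]
\end{corollary}

\begin{proof}
A best approximation $p$ has $\|p\|_\infty\le2\|f\|_\infty$. Apply the theorem to each harmonic in $p$ and use \eqref{eq:norms}.
\end{proof}

We also want to treat a measure of which only one piece is free of parallels, as happens for a finite set that meets $Z_j$. The next lemma shows that a separated piece of a measure with few nonzero coefficients has few coefficients that are not exponentially small. The dimension count in its proof is related to the bound of Nie and Wang for finite degree Zariski closures \cite{NW}.

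\begin{lemma}\label{lem:local}
Let $d\ge3$, let $X_0,X_1\subset\Sp^{d-1}$ be disjoint compact sets, let $\mu$ be a measure on their union, and let $\mu_0$ be its restriction to $X_0$. There are $c,C>0$ such that the following holds for all large $R$. Suppose that $B\subset\{0,\ldots,R\}$, $|B|\le cR$, $S$ is finite, and $\mu$ annihilates $V_R(B,S)$. Then there is a set $S^*$ with $|S^*|\le C|S|$ such that
\[
\Big|\int Y_\beta\,d\mu_0\Big|\le e^{-cR}\qquad\text{whenever }\deg\beta\le cR,\ \deg\beta\notin B,\ \beta\notin S^*.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a polynomial cutoff.} By the Weierstrass theorem there is a polynomial $v$, of degree at most $s$ with $s\ge1$, such that $|v-1|<1/10$ on $X_0$ and $|v|<1/10$ on $X_1$. For some $r\in(0,1)$ these inequalities persist on the $r$-neighbourhoods $W_0,W_1$ of $X_0,X_1$ in $\CC^d$. Put $M=\lfloor R/(6s)\rfloor$ and
\[
\chi=\sum_{l=M+1}^{2M+1}\binom{2M+1}{l}v^l(1-v)^{2M+1-l}.
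\]
For large $R$ its degree is at most $R/2$. On $W_1$ we have $|\chi|\le4^M(1/10)^M(11/10)^M\le2^{-M}$, and by symmetry $|1-\chi|\le2^{-M}$ on $W_0$.

Extend $Y_\beta$ to $\CC^d$ as a homogeneous polynomial. By polarization, $|Y_\beta(z)|\le C_0^{\deg\beta}\|Y_\beta\|_\infty$ for $|z|\le2$, with an absolute constant $C_0$. So there are $\delta\in(0,1/2]$ and $c_0>0$ such that, for large $R$ and $\deg\beta\le\delta R$,
\begin{equation}\label{eq:cutoff}
\chi Y_\beta\in\Pi_R,\qquad\|\chi Y_\beta-Y_\beta\|_{W_0}\le e^{-c_0R},\qquad\|\chi Y_\beta\|_{W_1}\le e^{-c_0R}.
\end{equation}

\emph{Step 2: interpolating operators.} Put
\[
\Omega_1=-\ii R\,L_{d-1,d},\qquad\Omega_l=-\sum_{d-l\le t<t'\le d}L_{tt'}^2\quad(2\le l\le d-1).
\]
By \eqref{eq:restrict}, $\Omega_lY_\alpha=\kappa_l(\alpha_l)Y_\alpha$, where $\kappa_1(a)=Ra$ and $\kappa_l(a)=a(a+l-1)$ for $l\ge2$. In particular $\Omega_{d-1}=\Lambda$. Let $I_1=\Z\cap[-R/2,R/2]$ and $I_l=\Z\cap[0,R]$ for $l\ge2$. For $a,a'\in I_l$ we have
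\begin{equation}\label{eq:gaps}
|\kappa_l(a)|\le dR^2,\qquad|\kappa_l(a)-\kappa_l(a')|\ge|a-a'|^2.
\end{equation}
If $D$ is a product of $m\le R$ factors $\Omega_l-\kappa_l(a)$ with $a\in I_l$, then every polynomial $F$ on $\CC^d$ satisfies
\begin{equation}\label{eq:cauchy}
\|DF\|_{X_i}\le(C_1R)^{2m}\|F\|_{W_i},\qquad i=0,1,
\end{equation}
where $C_1\ge1$ depends only on $d$ and $r$. This follows from Cauchy's estimates, if we shrink the radius of the neighbourhood by $r/(2R)$ for each factor.

Fix an integer $n\ge d$ so large that $(2eC_1n)^{2d/n}\le e^{c_0/2}$, and put $c=\min\{\delta,1/n,c_0/4\}$. Let $\mathcal I$ be the set of $\beta$ with $\deg\beta\le cR$ and $\deg\beta\notin B$. For $\beta\in\mathcal I$ define
\[
D_\beta=\prod_{b\in B}\frac{\Lambda-\lambda_b}{\lambda_{\deg\beta}-\lambda_b}\ \prod_{l=1}^{d-1}\ \prod_{\substack{a\in I_l\setminus\{\beta_l\}\\ a\equiv\beta_l\ (\mathrm{mod}\ n)}}\frac{\Omega_l-\kappa_l(a)}{\kappa_l(\beta_l)-\kappa_l(a)}.
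\]
This operator is diagonal in the basis $(Y_\alpha)$ and vanishes on $H_b$ for $b\in B$. It fixes $Y_\beta$, and it sends $Y_\alpha$ to zero for every other $\alpha\in\mathcal I$ with $\alpha\equiv\beta\pmod n$.

The factors fall into $d$ groups, one for $B$ and one for each $l$. Each group has $m\le R/n$ factors. A product of $m$ distinct nonzero integers has modulus at least $m!/2^m$. So by \eqref{eq:gaps} the product of the denominators in a group has modulus at least $(m/(2e))^{2m}$. Since $(2eC_1R/m)^{2m}\le(2eC_1n)^{2R/n}$, estimate \eqref{eq:cauchy} gives
\begin{equation}\label{eq:Dbeta}
\|D_\beta F\|_{X_i}\le e^{c_0R/2}\|F\|_{W_i},\qquad i=0,1.
\end{equation}

\emph{Step 3: counting.} Let $S^*$ be the set of $\beta\in\mathcal I$ with $|\int Y_\beta\,d\mu_0|>e^{-cR}$. Suppose that its intersection $T$ with some residue class in $(\Z/n\Z)^{d-1}$ has more than $|S|$ elements. Then some combination $D=\sum_{\beta\in T}a_\beta D_\beta$, with coefficients not all zero, satisfies $DY_\alpha=0$ for all $\alpha\in S$. Normalize it so that $\max|a_\beta|=a_\gamma=1$ for some $\gamma\in T$.

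Now $DY_\gamma=Y_\gamma$ and $D(\chi Y_\gamma)\in V_R(B,S)$. Since $\mu$ annihilates the latter function,
\[
\int Y_\gamma\,d\mu_0=\int_{X_0}D(Y_\gamma-\chi Y_\gamma)\,d\mu-\int_{X_1}D(\chi Y_\gamma)\,d\mu.
\]
By \eqref{eq:cutoff} and \eqref{eq:Dbeta}, the right side has modulus at most $(R+1)^d\|\mu\|e^{-c_0R/2}$. For large $R$ this contradicts $\gamma\in S^*$. Thus $|S^*|\le n^{d-1}|S|$.
\end{proof}

In the rest of the paper, $d\ge3$ and $1\le j\le d-2$.

\begin{definition}\label{def:adm}
A set $\F$ of standard indices is \emph{$j$-admissible} if there is $N\subset\Z_+$ such that
\begin{equation}\label{eq:adm}
\limsup_{R\to\infty}\frac{|N\cap[0,R]|}{R}=1\qquad\text{and}\qquad\lim_{k\in N}\frac{|A_k^c|}{k^{d-j-1}}=0.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:gap}
If a measure $\mu$ on $\Sp^{d-1}$ annihilates a $j$-admissible set $\F$, then every connected component of $\supp\mu$ contains a $j$-parallel.
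\end{theorem}

\begin{proof}
Suppose that some component contains no $j$-parallel. Then neither does some neighbourhood of it. In a compact metric space, a component is the intersection of the open and closed sets containing it. Hence $\supp\mu$ is a disjoint union of compact sets $X_0$ and $X_1$, where $X_0$ is nonempty and contains no $j$-parallel. As $X_0$ is open in the support, the restriction $\mu_0$ of $\mu$ to $X_0$ is nonzero.

Put
\[
B_R=\{0,\ldots,R\}\setminus N,\qquad S_R=\bigcup_{k\in N,\ k\le R}A_k^c.
\]
Then $\mu$ annihilates $V_R(B_R,S_R)$. By \eqref{eq:adm}, $|B_R|=o(R)$ and $|S_R|=o(R^{d-j})$ along a sequence $R\to\infty$. Along this sequence, Lemma~\ref{lem:local} provides a constant $c>0$ and sets $S_R^*$ with $|S_R^*|=o(R^{d-j})$.

Fix an index $\alpha$ and let $L=\lfloor cR/2\rfloor$. For large $R$ in the sequence, Theorem~\ref{thm:approx} gives $g\in V_L(B_R,S_R^*)$ with $\|g\|_\infty\le e^L$ and $\|Y_\alpha-g\|_{X_0}\le e^{-\eps L}$. Using \eqref{eq:norms} for the coefficients of $g$, we find
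\[
\Big|\int Y_\alpha\,d\mu_0\Big|\le\|\mu_0\|e^{-\eps L}+(L+1)^{d/2}e^{L-cR}\longrightarrow0.
\]
So $\mu_0$ annihilates all polynomials, a contradiction.
\end{proof}

We can now describe the sets of universality.

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $1\le j\le d-2$. For a compact set $X\subset\Sp^{d-1}$ and the standard spherical harmonics, the following are equivalent.
\begin{enumerate}
\item $X$ contains no $j$-parallel, degenerate or not.
\item Every $j$-admissible $\F$ induces universality on $X$.
\item Every $\F$ with $|A_k^c|\le(k+1)^{d-j-2}$ for all $k$ induces universality on $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:gap} and Lemma~\ref{lem:char} show that (1) implies (2). The sets in (3) are $j$-admissible, so (2) implies (3). Finally, suppose that $X$ contains a $j$-parallel. By \eqref{eq:restrict}, the invariant probability measure on it annihilates every $Y_\alpha$ with $\alpha_j\ne0$. An index of degree $k$ with $\alpha_j=0$ is determined by $\alpha_{j+1},\ldots,\alpha_{d-2}$, so there are at most $(k+1)^{d-j-2}$ of them. Omitting these indices shows that (3) fails.
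\end{proof}

This settles every polynomial rate below that of $m_k$. If $d-j-2\le\gamma<d-j-1$, then all kernels with $|A_k^c|=O(k^\gamma)$ are universal on $X$ exactly when $X$ contains no $j$-parallel.

In \cite[Corollary 4.4]{GJ} the indices in
\[
{}_j\tau_k^{d-1}=\{\alpha:\deg\alpha=k,\ \alpha_j=0\}
\]
must be kept. Under that requirement we can also admit sets that meet $Z_j$.

\begin{corollary}\label{cor:kept}
Let $\F$ and $N$ satisfy \eqref{eq:adm}, and assume ${}_j\tau_k^{d-1}\subset A_k$ for all $k\in N$. Let $X\subset\Sp^{d-1}$ be compact, and suppose that each component of $X$ either lies in $Z_j$ or contains no $j$-parallel. Then $\F$ induces universality on $X$. In particular, it does so on every totally disconnected compact set, and it induces strict positive definiteness.
\end{corollary}

\begin{proof}
Let $\mu$ be a measure on $X$ annihilating $\F$. By Theorem~\ref{thm:gap} it is supported in $Z_j$, where the harmonics with $\alpha_j\ne0$ vanish. Hence it annihilates $H_k$ for all $k\in N$.

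The set $Z_j$ lies in the hyperplane $\xi_d=0$. There, a homogeneous polynomial $p(\xi_1,\ldots,\xi_{d-1})$ of degree $k$ agrees with the homogeneous harmonic polynomial $\sum_l(-1)^l\xi_d^{2l}\Delta^lp/(2l)!$, where $\Delta$ is the Euclidean Laplacian. So $\mu$ annihilates all homogeneous polynomials whose degree lies in $N$. Since $N$ contains arbitrarily large integers of both parities, multiplication by powers of $|\xi|^2=1$ shows that $\mu$ annihilates all polynomials.
\end{proof}

\section{Sharpness of the conditions}

Both conditions in \eqref{eq:adm} are shown to be sharp by one construction. It uses the following theorem of Duffin and Schaeffer \cite{DS}. If a real sequence $(\nu_n)_{n\in\Z}$ is uniformly separated and $\sup_n|\nu_n-n/D|<\infty$ for some $D>0$, then the functions $e^{\ii\nu_ns}$ form a frame in $L^2(-r,r)$ for $0<r<\pi D$. In particular, every element of that space has an expansion in these functions with square summable coefficients.

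\begin{lemma}\label{lem:example}
Let $m,q\ge1$ be integers and let $\zeta\in\Sp^m$. There is a nonzero continuous function $u$ on $\Sp^m$ that depends only on $\langle\xi,\zeta\rangle$, vanishes near $\{\langle\xi,\zeta\rangle=0\}$, and has nonzero components only in the degrees $2q,4q,6q,\ldots$
\end{lemma}

\begin{proof}
Put $\lambda=(m-1)/2$, $\nu_i=2qi+\lambda$ and $r=1/q$. The frequencies $\pm\nu_i$, $i\ge2$, satisfy the hypothesis of Duffin and Schaeffer with $D=1/(2q)$. Expand $-\cos(\nu_1s)$ in the corresponding frame and take even parts. This gives a square summable sequence with $b_1=1$ and $\sum_{i\ge1}b_i\cos(\nu_is)=0$ in $L^2(-r,r)$. Convolve with an even function $\varphi\in C_c^\infty(-r/2,r/2)$ such that $\widehat\varphi(\nu_1)\ne0$. We obtain rapidly decreasing numbers $a_i=b_i\widehat\varphi(\nu_i)$ with $a_1\ne0$ and
\begin{equation}\label{eq:data}
\sum_{i\ge1}a_i\cos(\nu_is)=0,\qquad|s|<r/2.
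\end{equation}

Write $\langle\xi,\zeta\rangle=\sin t$ with $|t|\le\pi/2$. For even $k$, let $u_k(t)=C_k^\lambda(\sin t)/C_k^\lambda(0)$, or $u_k(t)=\cos kt$ if $m=1$. This is a zonal harmonic of degree $k$, and
\[
u_k''-2\lambda\tan(t)\,u_k'=\big(\lambda^2-(k+\lambda)^2\big)u_k,\qquad u_k(0)=1,\qquad u_k'(0)=0.
\]
Each derivative of $u_k$ grows at most polynomially in $k$, since $|C_k^\lambda(0)|=(\lambda)_{k/2}/(k/2)!$ for $\lambda>0$. Therefore
\[
W(t,s)=\sum_{i\ge1}a_iu_{2qi}(t)\cos(\nu_is)
\]
is smooth and solves $W_{tt}-W_{ss}-2\lambda\tan(t)W_t-\lambda^2W=0$ for $|t|<\pi/2$. By \eqref{eq:data}, its Cauchy data at $t=0$ vanish for $|s|<r/2$. Finite speed of propagation gives $W(t,0)=0$ for $|t|<r/2$. So $u=\sum a_iu_{2qi}$ vanishes near $t=0$, and it is nonzero because $a_1\ne0$.
\end{proof}

\begin{proposition}\label{prop:sharp}
Let $d\ge3$, $1\le j\le d-2$ and $\eps>0$. For each of the two properties below, there are a set $\F$ with that property and a compact set $X$ containing no $j$-parallel such that $\F$ does not induce universality on $X$.
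\begin{enumerate}
\item For all $k$, ${}_j\tau_k^{d-1}\subset A_k$ and $|A_k^c|\le\eps k^{d-j-1}$.
\item $A_k^c$ is empty for all $k$ in a set of density at least $1-\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Take $u$ from Lemma~\ref{lem:example} with $m=j$ and $\zeta=(1,0,\ldots,0)$. Let $\mu$ be the measure $u(\omega)\,d\sigma(\omega)$ placed on a nondegenerate $j$-parallel, and let $X=\supp\mu$. As a proper subset of one orbit, $X$ contains no $j$-parallel.

Omit exactly those $\alpha$ with $\int Y_\alpha\,d\mu\ne0$. By \eqref{eq:restrict}, these satisfy $\alpha_l=0$ for $l<j$ and $|\alpha_j|\in\{2q,4q,\ldots\}$. Thus ${}_j\tau_k^{d-1}\subset A_k$ and $|A_k^c|\le(k/q)(k+1)^{d-j-2}$. This is at most $\eps k^{d-j-1}$ if $q\ge2^d/\eps$.

(2) Take $u$ with $m=d-1$, $\zeta=(0,\ldots,0,1)$ and $q\ge1/\eps$. Its support $X$ misses the hyperplane $\xi_d=0$, which meets every $j$-parallel. Omit the degrees $2q,4q,\ldots$ and keep all others. The measure $u\,d\sigma$ annihilates the resulting set $\F$.
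\end{proof}

The sets $X$ in these examples have to depend on $\eps$, since by Theorem~\ref{thm:approx} each fixed set without $j$-parallels tolerates some positive $\eps$. Keeping the indices in ${}_j\tau_k^{d-1}$ does not help on a nondegenerate parallel. There the measure $\overline{Y_{(0,\ldots,0,1)}(\omega)}\,d\sigma(\omega)$ annihilates all these harmonics, and it fails to annihilate at most $(k+1)^{d-j-2}$ harmonics of degree $k$.

Under the additional hypothesis of Corollary~\ref{cor:kept}, one case is therefore left undecided: compact sets that contain no nondegenerate $j$-parallel but have a component that meets $Z_j$ without lying in it. Without that hypothesis, Theorem~\ref{thm:main} decides every compact set.

\end{document}
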